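# Consistency of Fuzzy Q-Iteration with Discontinuous Dynamics and Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fuzzy Q-iteration solves continuous control problems by interpolating over the states and discretizing the actions. It is known to be consistent for Lipschitz dynamics and rewards. We allow both to jump across a switching set, provided that trajectories do not concentrate near this set and near-optimal ones can avoid it. The state and action resolutions can then no longer be refined independently. With $M$ discrete actions and state resolution $\delta_x$, the computed values and the return of the greedy policy converge in the mean to the optimum if $\log M/\log(1/\delta_x)\to0$. A scalar example shows that this condition cannot be weakened for the values. For fixed $M$, we find the exact worst-case order of the value error. We also prove that, on the discontinuous benchmark of Buşoniu et al., the algorithm is consistent with few actions and inconsistent with many.**

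## I. Introduction

Reinforcement learning (RL) problems with continuous variables are usually solved on a finite representation. An algorithm is consistent if its output approaches the optimal solution as this representation is refined. Consistency proofs normally require a continuous model. Many tasks do not have one: goal regions make the reward jump, and switches or resets make the dynamics jump.

Buşoniu, Ernst, De Schutter, and Babuška [1] proved that fuzzy Q-iteration is consistent when the dynamics and the reward are Lipschitz and $\gamma L_f<1$. Here $\gamma$ is the discount factor and $L_f$ is the Lipschitz constant of the dynamics. They also observed erratic performance with a discontinuous reward. Their later analysis [2] still assumes a Lipschitz model.

Related discretization results require transition densities [3], or continuous rewards and weakly continuous transitions [4], [5]. Neither setting includes deterministic dynamics with jumps. For Lipschitz models with $\gamma L_f>1$, the value function is Hölder continuous with exponent $\log(1/\gamma)/\log L_f$ [6], [7]. The closest work on discontinuous data is by Reissig and Rungger [8], who prove convergence for undiscounted problems with semicontinuous data. Their method uses worst-case bounds on the model over whole cells, whereas fuzzy Q-iteration samples the model at points.

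In this paper, we extend the consistency theorem of [1] to discontinuous dynamics and rewards, with any $L_f$ and with the algorithm unchanged. A new requirement appears, which we show to be sharp: the number of actions must grow more slowly than every power of $1/\delta_x$. With more actions, the maximization can steer into the thin layer where interpolation is inaccurate, and collect rewards that the real process does not offer. We also give matching upper and lower bounds on the error for a fixed number of actions.

Sections II and III describe the problem and the algorithm. Section IV proves consistency and the error bounds. Section V shows that they are sharp and analyzes the benchmark of [1]. Section VI concludes.

## II. Reinforcement Learning

This section fixes the control problem, mostly in the notation of [1].

The state space $X$ and action space $U$ are compact subsets of Euclidean spaces. Distances in $X\times U$ are measured by $d((x,u),(x',u'))=\|x-x'\|+\|u-u'\|$. The dynamics $f:X\times U\to X$ and the reward $\rho:X\times U\to\mathbb R$ are Borel, $R=\sup\rho-\inf\rho$ is finite, and $\gamma\in(0,1)$.

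An action sequence $\mathbf u=(u_0,u_1,\dots)$ generates the trajectory $x_0=x$, $x_{k+1}=f(x_k,u_k)$, and the return
$$J(x,\mathbf u)=\sum_{k\ge0}\gamma^k\rho(x_k,u_k).$$
The optimal value functions are $V^*(x)=\sup_{\mathbf u}J(x,\mathbf u)$ and $Q^*=\rho+\gamma V^*\circ f$. The return of a policy $h:X\to U$ is denoted by $V^h$.

For a finite set $U_0=\{v_1,\dots,v_M\}\subset U$, let $V^{\rm d}(x)$ be the largest return achievable with actions in $U_0$, and let $Q^{\rm d}=\rho+\gamma V^{\rm d}\circ f$. The function $V^{\rm d}$ is Borel and satisfies $V^{\rm d}(x)=\max_{v\in U_0}Q^{\rm d}(x,v)$.

A reward is *shaped* from $\rho_0$ by a bounded Borel potential $\psi$ if
$$\rho(x,u)=\rho_0(x,u)+\gamma\psi(f(x,u))-\psi(x).\tag{1}$$
By telescoping, shaping subtracts $\psi(x)$ from every return [9].

## III. Fuzzy Q-iteration

This section recalls the algorithm of [1] and interprets its output as an expected return.

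*Assumption 1:* The membership functions $\varphi_1,\dots,\varphi_N:X\to[0,1]$ are Borel and sum to one. Each has a core $c_i\in X$ with $\varphi_i(c_i)=1$.

In both its synchronous and asynchronous forms, fuzzy Q-iteration converges [1] to the unique solution of the contractive equation
$$\theta_{i,j}=\rho(c_i,v_j)+\gamma\max_{j'}\sum_{i'}\varphi_{i'}(f(c_i,v_j))\,\theta_{i',j'}.$$
Its output is $\widehat Q(x,u)=\sum_i\varphi_i(x)\theta_{i,j}$, where $v_j$ is the discrete action nearest to $u$. We write $\widehat V(x)=\max_u\widehat Q(x,u)$. The greedy policy $h$ selects a maximizer in $U_0$. All ties go to the smallest index.

Following Gordon [10], we regard interpolation as random rounding. The *rounded process* starts at $y_0=x$. At step $k$, a rule chooses $u_k\in U_0$ from the history up to $y_k$. A core $\xi_k$ is then drawn with probabilities $\varphi_i(y_k)$, the reward $\rho(\xi_k,u_k)$ is received, and $y_{k+1}=f(\xi_k,u_k)$.

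*Proposition 1:* The rounded process has the following properties.

1.1. *(Representation)* For $v\in U_0$, the value $\widehat Q(x,v)$ is the largest expected return among rules with $u_0=v$.

1.2. *(Shaping)* For the reward (1), put $\beta(y)=\psi(y)-\sum_i\varphi_i(y)\psi(c_i)$. The expected return of any rule equals
$$-\psi(x)+\mathbb E\sum_{k\ge0}\gamma^k\big[\rho_0(\xi_k,u_k)+\beta(y_k)\big].\tag{2}$$

*Proof:* For $v\in U_0$ we have $\widehat Q(x,v)=\sum_i\varphi_i(x)[\rho(c_i,v)+\gamma\widehat V(f(c_i,v))]$. Iterating this identity bounds the expected return of every rule by $\widehat Q(x,v)$, with equality if $u_k=h(y_k)$ for $k\ge1$. For (2), use $\mathbb E\psi(\xi_k)=\mathbb E[\psi(y_k)-\beta(y_k)]$ and telescope. ■

Our examples use *triangular partitions* with equidistant cores, that is, multilinear interpolation on a box. Each coordinate is then rounded to one of its two neighboring grid values, and the rounding error has conditional mean zero.

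## IV. Consistency Analysis

This section contains the main result. The resolutions of the approximator are
$$\delta_x=\max_{x\in X}\min_i\|x-c_i\|,\qquad \delta_u=\max_{u\in U}\min_j\|u-v_j\|.$$

*Assumption 2:* There are finite $p\ge1$ and $\nu$, independent of the partition, such that for all $x$
$$\Big(\sum_i\varphi_i(x)\|x-c_i\|^p\Big)^{1/p}\le\delta:=\nu\delta_x.$$

The case $p=1$ is the assumption of [1], and it suffices for consistency. Equidistant triangular partitions satisfy Assumption 2 for every $p$, with $\nu=2$.

Continuous approximations cannot converge uniformly to a function with jumps. We therefore fix a probability distribution $\mu$ of initial states, and write $\|\cdot\|_1$ for the norm of $L^1(\mu)$.

*Assumption 3:* There is a closed *switching set* $S\subset X\times U$ with the following properties.

3.1. *(Regularity away from $S$)* The functions $f$ and $\rho$ are continuous outside $S$. Whenever $\|x-x'\|<d((x,u),S)$,
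$$\|f(x,u)-f(x',u)\|\le L_f\|x-x'\|,\qquad |\rho(x,u)-\rho(x',u)|\le L_\rho\|x-x'\|.$$

3.2. *(No concentration near $S$)* There are $C>0$, $K\ge1$, and $b\in(0,1]$ such that, for every fixed action sequence, every $k\ge0$, and every $r>0$,
$$\mu\{x_0:\ d((x_k,u_k),S)\le r\}\le CK^kr^b.$$

The distance to the empty set is infinite, so a Lipschitz model satisfies Assumption 3 with $S=\emptyset$ and any $\mu$. Assumption 3.2 adapts a standard condition for maps with singularities [11]. It concerns fixed action sequences only, so a feedback controller may still steer onto $S$. We verify it for piecewise smooth systems at the end of this section.

Let $V^\circ(x)$ be the supremum of the returns of trajectories from $x$ with $(x_k,u_k)\notin S$ for all $k$. By Assumption 3.2, such trajectories exist for almost every $x$.

*Assumption 4:* $V^\circ=V^*$ holds $\mu$-almost everywhere.

This excludes problems that pay a premium for hitting $S$ exactly. We first isolate the effect of discretizing the actions.

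*Lemma 1 (Action discretization):* Under Assumption 3, $V^{\rm d}\to V^\circ$ almost everywhere along any sequence of action sets with $\delta_u\to0$.

*Proof:* Only countably many finite action sequences can be formed from these sets. By Assumption 3.2, for almost every $x$ none of them meets $S$. For such $x$ we have $V^{\rm d}(x)\le V^\circ(x)$.

Conversely, take a trajectory that avoids $S$, and replace each action by its nearest discrete action. By induction on $k$ and continuity outside $S$, the resulting $k$-th state and reward converge to the original ones. The returns converge as well, since $\rho$ is bounded. Hence $\liminf V^{\rm d}\ge V^\circ$. ■

It follows that Assumption 4 holds when $U$ is finite. It also holds when $J(x,\cdot)$ is lower semicontinuous in the product topology for every $x$, because then $V^{\rm d}\to V^*$. This covers continuous dynamics with lower semicontinuous rewards, and all shaped versions of such rewards.

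Next, we bound the effect of interpolation. Define
$$e(x)=\max_{v\in U_0}|\widehat Q(x,v)-Q^{\rm d}(x,v)|,\qquad \sigma_k(x)=\min_{u_0,\dots,u_k\in U_0}d((x_k,u_k),S).$$
Put $s_k=1+L_f+\dots+L_f^k$ and
$$g_k(\sigma)=\min\{R,L_\rho s_k\delta\}+\frac{R}{1-\gamma}\min\{1,(s_k\delta/\sigma)^p\},$$
where the last minimum is $1$ for $\sigma=0$.

*Lemma 2 (Pointwise error):* Under Assumptions 1, 2, and 3.1, every $x\in X$ satisfies
$$e(x)\le\sum_{k\ge0}\gamma^kg_k(\sigma_k(x)),\tag{3}$$
$$0\le V^{\rm d}(x)-V^h(x)\le2\sum_{n,k\ge0}\gamma^{n+k}g_k(\sigma_{n+k}(x)).\tag{4}$$

*Proof:* Run the rounded process from $x$ under any rule, and drive the true process $x_k$ with the same actions. Let
$$D_k=\sum_{l=0}^kL_f^{k-l}\|\xi_l-y_l\|.$$
Assumption 2 and Minkowski's inequality give $(\mathbb ED_k^p)^{1/p}\le s_k\delta$.

Let $\tau$ be the first $k$ with $D_k\ge\sigma_k(x)$, or $\infty$ if there is none. We have $\|\xi_0-x_0\|=D_0$. If $k<\tau$ and $\|\xi_k-x_k\|\le D_k$, then Assumption 3.1 applies at $(x_k,u_k)$. The two rewards therefore differ by at most $L_\rho D_k$, and $\|\xi_{k+1}-x_{k+1}\|\le D_{k+1}$. By induction, this holds for all $k<\tau$.

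The expected absolute difference between the two returns is thus at most
$$\sum_k\gamma^k\min\{R,L_\rho s_k\delta\}+\frac{R}{1-\gamma}\sum_k\gamma^k\,\mathbb P\{D_k\ge\sigma_k(x)\}.$$
By Markov's inequality, this is at most the right-hand side of (3).

Apply this bound first to a rule attaining $\widehat Q(x,v)$. The true return is at most $Q^{\rm d}(x,v)$ on every sample path, so we obtain the bound on $\widehat Q-Q^{\rm d}$. Apply it next to an action sequence attaining $Q^{\rm d}(x,v)$. Proposition 1.1 then gives the bound on $Q^{\rm d}-\widehat Q$. This proves (3).

For (4), we use the usual argument for greedy policies [12] along the trajectory $x_n$ of $h$:
$$V^{\rm d}(x)-V^h(x)=\sum_n\gamma^n\big[V^{\rm d}(x_n)-Q^{\rm d}(x_n,h(x_n))\big]\le2\sum_n\gamma^ne(x_n).$$
Since $\sigma_k(x_n)\ge\sigma_{n+k}(x)$ and $g_k$ is nonincreasing, (4) follows from (3). ■

*Proposition 2 (Consistency):* Let Assumptions 1–4 hold. Consider a sequence of approximators with $\delta_x\to0$, $\delta_u\to0$, and
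$$\frac{\log M}{\log(1/\delta_x)}\to0.\tag{5}$$

2.1. *(Values and policies)* $\|\widehat V-V^*\|_1\to0$ and $\|V^h-V^*\|_1\to0$.

2.2. *(Q-functions)* Suppose also that, for some $K_0$, all $u\in U$, and all Borel sets $E\subset X$,
$$\mu\{x:f(x,u)\in E\}\le K_0\,\mu(E).\tag{6}$$
Then $\sup_u\|\widehat Q(\cdot,u)-Q^*(\cdot,u)\|_1\to0$.

2.3. *(Continuous models)* If $S=\emptyset$, then $\|\widehat Q-Q^*\|_\infty\to0$, without (5) or (6).

*Proof:* We may assume $b<p$. Indeed, a probability is at most its square root, so Assumption 3.2 also holds with $\sqrt C$ and $b/2$ in place of $C$ and $b$.

A union bound over action sequences gives $\mu\{\sigma_l\le r\}\le CM^{l+1}K^lr^b$. Therefore,
$$\int\min\{1,(s_k\delta/\sigma_l)^p\}\,d\mu\le\int_0^1\mu\{\sigma_l\le s_k\delta\,t^{-1/p}\}\,dt\le\frac{pC}{p-b}M^{l+1}K^l(s_k\delta)^b.\tag{7}$$
By (5), the right-hand side tends to zero for each fixed $k$ and $l$. The functions $g_k$ are uniformly bounded, so dominated convergence in (3) and (4) gives $\|e\|_1\to0$ and $\|V^{\rm d}-V^h\|_1\to0$. Since $|\widehat V-V^{\rm d}|\le e$, Lemma 1 and Assumption 4 yield 2.1.

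For 2.2, let $v$ be the discrete action nearest to $u$. By (6),
$$\|\widehat Q(\cdot,u)-Q^*(\cdot,u)\|_1\le\|e\|_1+\gamma K_0\|V^{\rm d}-V^*\|_1+\|Q^*(\cdot,v)-Q^*(\cdot,u)\|_1.$$
As $U$ is compact, it remains to show that $u\mapsto Q^*(\cdot,u)$ is continuous in $L^1(\mu)$.

Write $f_u=f(\cdot,u)$ and let $u'\to u$. Almost every $(x,u)$ lies outside $S$, so $f_{u'}\to f_u$ and $\rho(\cdot,u')\to\rho(\cdot,u)$ almost everywhere. For any continuous $\phi:X\to\mathbb R$, (6) gives
$$\|V^*\circ f_{u'}-V^*\circ f_u\|_1\le2K_0\|V^*-\phi\|_1+\|\phi\circ f_{u'}-\phi\circ f_u\|_1.$$
The last term tends to zero, and continuous functions are dense in $L^1(\mu)$. This proves 2.2.

If $S=\emptyset$, then $\sigma_k=\infty$, and (3) gives $e\to0$ uniformly. Moreover, $J$ is uniformly continuous on the compact space $X\times U^{\mathbb N}$. Hence $Q^{\rm d}(x,v)-Q^*(x,u)\to0$ uniformly, which proves 2.3. ■

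Item 2.3 contains the theorem of [1], and results of that type are known [2], [4]. The new case is $S\ne\emptyset$. Without Assumption 4, the same proof gives convergence to $V^\circ$, so this assumption is necessary for 2.1.

We now fix $M$ and determine the rate. Suppose $L_f>1$, and define
$$\Lambda=MKL_f^b,\qquad\alpha=\frac{\log(1/\gamma)}{\log\Lambda},\qquad\Psi(t)=\sum_{k\ge0}\gamma^k\min\{1,\Lambda^kt\}.$$
Split the sum at the first $k$ with $\Lambda^kt\ge1$. Summing the two geometric series shows that, as $t\to0$,
$$\Psi(t)\asymp\begin{cases}t&\text{if }\gamma\Lambda<1,\\ t\log(1/t)&\text{if }\gamma\Lambda=1,\\ t^\alpha&\text{if }\gamma\Lambda>1,\end{cases}\tag{8}$$
where $\asymp$ denotes equality up to positive constant factors.

*Proposition 3 (Convergence rate):* Let Assumptions 1–3 hold with $L_f>1$ and $b<p$. For fixed $M$, as $\delta_x\to0$,
$$\|e\|_1+\|V^{\rm d}-V^h\|_1=O\big(\Psi(\delta_x^b)\big).$$

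*Proof:* Put $\kappa=L_f/(L_f-1)$, so that $s_k\le\kappa L_f^k$. By (7) and the inequality $\min\{1,t\}\le\min\{1,t^b\}$,
$$\int g_k(\sigma_{n+k})\,d\mu\le C'\min\{1,(MK)^n\Lambda^k\delta_x^b\},$$
with $C'$ independent of $n$, $k$, and the partition. By Lemma 2, both errors are at most a constant times $\sum_n\gamma^n\Psi((MK)^n\delta_x^b)$.

If $\gamma\Lambda\le1$, use $\Psi(at)\le a\Psi(t)$ for $a\ge1$, together with $\gamma MK<1$. If $\gamma\Lambda>1$, use $\Psi(t)\le C''t^\alpha$ for all $t>0$, together with $\gamma(MK)^\alpha=L_f^{-b\alpha}<1$. In either case the sum is $O(\Psi(\delta_x^b))$. ■

When $U=U_0$ is finite, these are errors with respect to $Q^*$ and $V^*$.

### Piecewise smooth systems

Let $X\subset\mathbb R^n$ be convex with nonempty interior, and let $\mu$ be uniform. Let $S$ be a finite union of surfaces $G_l(x,u)=0$, where each $G_l$ is $C^1$ near $X\times U$ and $\nabla_xG_l\ne0$ on its surface. Outside $S$, let $f$ and $\rho$ be continuous, and locally Lipschitz in $x$ with uniform constants. Assumption 3.1 then follows by summing along segments.

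Suppose also that, for each $u$, the set $X$ splits into at most $m$ Borel pieces on which $\|f(x,u)-f(x',u)\|\ge a\|x-x'\|$, with $a>0$. The inverse branches are $1/a$-Lipschitz, so (6) holds with $K_0=ma^{-n}$.

Within distance $r$ of $S$, some $|G_l|$ is $O(r)$. By the implicit function theorem and compactness, the corresponding states have measure $O(r)$, uniformly in $u$. Applying (6) $k$ times gives Assumption 3.2 with $b=1$ and $K=K_0$.

## V. Study of Examples

This section shows that condition (5) and the rate in Proposition 3 are sharp, and then turns to the benchmark of [1].

### Too many actions

Let $X=[-10,10]$ and $U=[0,2\pi]$, with $\mu$ uniform. Let $f(x,u)=x+\sin u$, reflected at the endpoints of $X$. The reward is (1) with $\rho_0=0$ and $\psi(x)=\mathbf 1\{x>0\}$.

Every return equals $-\psi(x)$, so discretizing the actions loses nothing. Assumptions 3 and 4 and condition (6) hold with $S=\{x=0\}\cup\{x+\sin u=0\}$, $L_f=b=1$, and $K=K_0=2$. The dynamics even satisfy the hypotheses of [1].

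Use the triangular partition with cores $i\Delta$, $|i|\le m$, where $\Delta=10/m$. Use the actions $v_j=2\pi j/M$.

*Proposition 4 (Necessity of (5)):* For every $a>0$ there is $c>0$ such that, for all large $m$ and all $M\ge m^a$,
$$\widehat Q(x,u)\ge Q^*(x,u)+c\qquad\text{for }|x|\le\tfrac12,\ u\in U.$$
Consequently, along a sequence of these approximators with $m,M\to\infty$, we have $\|\widehat V-V^*\|_1\to0$ if and only if (5) holds.

*Proof:* In (2), $\beta(y)=1-y/\Delta$ on $(0,\Delta)$, and $\beta=0$ elsewhere. Thus $\widehat Q-Q^*$ is the maximum of $\mathbb E\sum_k\gamma^k\beta(y_k)$, a sum of nonnegative terms. It suffices to reach $(0,\Delta/2]$ in a bounded number of steps, with probability bounded away from zero.

We first build accurate displacements by the classical device of repeated differencing. The set of steps $\mathcal A=\{\sin v_j\}$ is symmetric about zero. Let $\omega=\exp(2\pi\mathrm i/M)$ and $\lambda=|\omega-1|$, so that $\pi/M\le\lambda\le2\pi/M$. Put
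$$\mathcal A_r=\{\operatorname{Im}((\omega-1)^r\omega^j):j=1,\dots,M\}.$$
Every point of $[-\lambda^r,\lambda^r]$ lies within $\lambda^r\pi/M\le\lambda^{r+1}$ of $\mathcal A_r$. Expanding the power writes each element of $\mathcal A_r$ as a sum of $2^r$ steps. For $r\ge1$, these steps come in pairs $\pm(\sin v_{l+1}-\sin v_l)$, with indices modulo $M$, and each pair sums to at most $\lambda$ in modulus.

Fix an integer $q>1/a$, and approximate successively from $\mathcal A_0,\dots,\mathcal A_{q-1}$. Every $t\in[-1,1]$ is then within $\lambda^q$ of a sum of $2^q-1$ steps, whose partial sums have modulus at most $2+2^q\lambda$. For large $m$, we have $3\lambda^q\le\Delta/4$ and $2^q\lambda\le1$.

Taking $t=\Delta/2$ shows that some step $s\in\mathcal A$ is not a multiple of $\Delta$. After changing its sign if necessary, there is a core $i\Delta$ with $i\Delta+s\in(0,\Delta/2]$ and $|i\Delta|\le1+\Delta$.

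Let $u_0$ be the discrete action nearest to $u$, and set $t=(i\Delta-x-\sin u_0)/3$, which lies in $[-1,1]$ for large $m$. After $u_0$, apply the steps approximating $t$ three times. This uses $n=1+3(2^q-1)$ actions in total. Without rounding, they end within $\Delta/4$ of $i\Delta$ and keep the state in $[-7,7]$. Rounding adds at most $(n+1)\Delta$, so no reflection occurs for large $m$.

Hence $\xi_n/\Delta$ is an integer plus a sum of $n+1$ independent Bernoulli variables, and its mean is within $1/4$ of $i$. Its support consists of consecutive integers whose convex hull contains the mean. Therefore $\mathbb P\{\xi_n=i\Delta\}>0$.

This probability is continuous in the Bernoulli parameters. There are at most $n+2$ possible targets for their sum, and for each target the admissible parameters form a compact set. The probability is thus at least some $\chi_n>0$ depending only on $n$. Taking the step $s$ next gives $\mathbb E\beta(y_{n+1})\ge\chi_n/2$, which proves the bound with $c=\gamma^{n+1}\chi_n/2$.

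If (5) fails, then $M\ge m^a$ along a subsequence for some $a>0$, so convergence fails. If (5) holds, Proposition 2 applies. ■

### Sharpness of the rate

*Proposition 5 (Matching lower bound):* For all $\gamma\in(0,1)$, $M\ge2$, $K\ge1$, and $L_f>1$, there is a problem with $M$ actions that satisfies Assumptions 3 and 4 with these constants and $b=1$, and has the following property. For $U_0=U$ and equidistant triangular partitions with the same odd number of cells on each axis,
$$\|\widehat V-V^*\|_1\asymp\Psi(\delta_x)\qquad\text{as }\delta_x\to0.$$

*Proof:* Let $X=[-1,1]^3$, with $x=(\zeta,w,\eta)$. Let $U$ consist of the midpoints of $M$ equal subintervals of $[-1,1]$. Put $\varepsilon=\min\{1/4,L_f-1\}$ and
$$f(x,u)=\operatorname{sat}\Big(\frac{\zeta+\varepsilon uw}{K},\ \frac{w}{MK},\ L_f\eta\Big),\qquad\rho(x,u)=\mathbf 1\{|\zeta|<|\eta|\},$$
where sat clips each coordinate to $[-1,1]$. Under $\mu$, let $\zeta_0$ be uniform on $[-\varepsilon,\varepsilon]$, with $w_0=1$ and $\eta_0=0$.

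The map $f$ is $L_f$-Lipschitz in $x$. Trajectories from the support of $\mu$ have $\eta_k=0$, $w_k=(MK)^{-k}$, and $|\zeta_k|\le3\varepsilon$. In particular, $V^*=0$ on this support. For fixed actions, $\zeta_k$ equals $K^{-k}\zeta_0$ plus a constant. The distance to $S=\{|\zeta|=|\eta|\}$ is $|\zeta_k|/\sqrt2$, so Assumption 3 holds with $C=\sqrt2/\varepsilon$. Assumption 4 holds because $U$ is finite. The upper bound is Proposition 3 with $p=2$.

For the lower bound, choose $-u_k$ to be the midpoint nearest to $t_k=\zeta_k/(\varepsilon w_k)$. Then $t_{k+1}=M(t_k+u_k)$, so every $t_k$ is uniform on $[-1,1]$ under $\mu$.

Apply this action sequence to the rounded process. Write $\xi_k=(\hat\zeta_k,\hat w_k,\hat\eta_k)$, and let $\Delta$ be the cell width. With $\kappa=L_f/(L_f-1)$, induction gives
$$|\hat w_k-w_k|\le(k+1)\Delta,\qquad|\hat\zeta_k-\zeta_k|\le(k+1)^2\Delta,\qquad|\hat\eta_k|\le\kappa L_f^k\Delta.$$

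Since the number of cells is odd, $|\hat\eta_0|=\Delta/2$. While $\kappa L_f^k\Delta\le1$, the last coordinate is not clipped. Unbiased rounding and Jensen's inequality then give $\mathbb E|\hat\eta_k|\ge L_f^k\Delta/2$. Combining this with the upper bound on $|\hat\eta_k|$,
$$\mathbb P\{|\hat\eta_k|>L_f^k\Delta/4\}\ge1/(4\kappa).$$

Choose $k_0$ such that $(k+1)^2\le L_f^k/8$ for $k\ge k_0$. Let $H$ be the first index with $\Lambda^H\Delta\ge1$. As $L_f^H\Delta\le\Lambda(MK)^{-H}\to0$, the preceding estimate holds for all $k\le H$ once $\Delta$ is small.

For $k_0\le k\le H$, the expected reward at step $k$ is therefore at least $1/(4\kappa)$ whenever $|\zeta_k|\le L_f^k\Delta/8$. The initial states with this property have measure $\min\{1,\Lambda^k\Delta/(8\varepsilon)\}$. Hence
$$\|\widehat V-V^*\|_1\ge\frac1{8\kappa}\sum_{k=k_0}^H\gamma^k\min\{1,\Lambda^k\Delta\}.$$
The terms of $\Psi(\Delta)$ before $k_0$ and after $H$ sum to at most constant multiples of the terms $k_0$ and $H$, respectively. Since $\Delta\ge\delta_x$, the lower bound follows. ■

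### The second-order motion system

The benchmark of [1] has $X=[-\pi,\pi]\times[-16\pi,16\pi]$, $U=[-10,10]$, $\gamma=0.95$, and
$$f(x,u)=\operatorname{sat}(Ax+Bu),\qquad A=\begin{bmatrix}1&0.0049\\0&0.954\end{bmatrix},\quad B=\begin{bmatrix}0.0021\\0.8505\end{bmatrix}.$$
We take its state bounds to be enforced by clipping. The reward is (1) with
$$\rho_0(x,u)=-x^{\rm T}Wx-0.01u^2,\qquad W=\operatorname{diag}(5,0.01).$$
The potential $\psi$ equals $10$ on $G=[-\pi/4,\pi/4]\times[-4\pi,4\pi]$ and $0$ elsewhere. The partition is triangular with $m$ equal cells per axis, and the $M$ actions are equidistant and include $\pm10$. Let $\mu$ be uniform.

Clipping concentrates probability on the boundary, so we use Lemma 2 directly in place of Assumption 3.2.

*Proposition 6 (Benchmark):* Let $m,M\to\infty$.

6.1. *(Few actions)* If $M^{42}/m\to0$, then $\sup_u|\widehat Q(\cdot,u)-Q^*(\cdot,u)|\to0$ in $L^1(\mu)$.

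6.2. *(Many actions)* If $m\equiv3\pmod 8$ and $M-1\ge m/3$, then eventually $\widehat Q\ge Q^*+0.4$ on a fixed nonempty open subset of $X\times U$.

*Proof:* Assumption 3.1 holds with $S=\{(x,u):x\in\partial G\text{ or }f(x,u)\in\partial G\}$. The distance from $(x,u)$ to $S$ is at least a constant times the smaller of the distances from $x$ and $f(x,u)$ to $\partial G$.

Fix $k$, and fix which coordinates are clipped, and on which side, up to step $k+1$. For discrete actions, the signed distance from $x_k$ or $x_{k+1}$ to any line bounding $G$ has the form
$$a^{\rm T}x_0+\pi r+\frac{n}{q(M-1)}.\tag{9}$$
Here $(a,r)$ ranges over a finite set depending only on $k$, $r$ is rational, $q$ is a positive integer depending only on $k$, and $n$ is an integer with $|n|=O(M)$.

We claim that $r\ne0$. The coefficient of $\pi$ in the velocity is $0$ or $\pm16(0.954)^l$, which is never $\pm4$. The coefficient in the position is an element of $\{0,\pm1\}$ plus $0.0049$ times a terminating decimal. It is never $\pm1/4$, because none of $1/4$, $3/4$, $5/4$ is $49$ times a terminating decimal.

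Mahler [13] proved that $|\pi-j/l|>l^{-42}$ for integers $j$ and $l\ge2$. Thus, if $a=0$, the modulus of (9) is at least a positive constant times $M^{-42}$. If $a\ne0$, the states for which it is at most $t$ for some $n$ have measure $O(Mt)$.

Under the hypothesis of 6.1, it follows that $\delta/\sigma_k\to0$ in measure for every $k$. By (3), $\|e\|_1\to0$. The error of the action discretization is the same as for the continuous reward $\rho_0$, and so tends to zero uniformly. This proves 6.1.

For 6.2, consider the trajectory $\bar x_k$ whose first actions are $0,-9,-8$ and whose velocity at step 2 is $4\pi$. Choose its fourth action and its initial position so that $\bar x_4=0$, and use zero actions afterwards. To three decimals, it is:

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| position | $-0.252$ | $-0.143$ | $-0.058$ | $-0.013$ |
| velocity | $22.218$ | $21.196$ | $12.566$ | $5.184$ |
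| action | $0$ | $-9$ | $-8$ | $-5.815$ |

Its quadratic cost from step 2 onwards is less than $2.82$. Including the action cost at step 1 gives less than $0.81+2.82\gamma<3.5$. For any continuation from $\bar x_1$, the corresponding cost is at least
$$\min_{|u|\le10}\big[0.01u^2+0.01\gamma(20.22+0.8505u)^2\big]>2.3.$$
Under $\rho_0$, the return of this trajectory is therefore within $1.2\gamma$ of the optimal Q-value at $(\bar x_0,0)$.

Let $\Delta=32\pi/m$ be the spacing of the velocity cores. Since $m\equiv3\pmod8$, the velocity $4\pi$ lies $7\Delta/8$ above a core value $c$. Near $\bar x_2$, at velocity $c+t\Delta$, we have $\beta=10t$ for $0\le t\le7/8$, and $\beta=0$ for $t\notin(0,1)$.

In the rounded process, follow the nearest discrete versions of the above actions from step 2 onwards, and choose $u_1$ as follows. Given $y_1$, the velocity of $\xi_1$ takes one of two adjacent core values, one of them with probability at least $1/2$. Consecutive discrete actions change the next velocity by $17.01/(M-1)<0.51\Delta$. Some action near $-9$ therefore sends this likelier value to a point with $t\in[0.36,7/8]$. The other value is sent to $t\pm0.954\notin(0,1)$. Hence $\mathbb E\beta(y_2)\ge1.8$.

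Now let $m\to\infty$ and $(x,u)\to(\bar x_0,0)$. For each fixed $k$, the rounded states and actions converge to those of the reference trajectory, uniformly over the random draws. For $k\ne2$ we have $\bar x_k\notin\partial G$, so eventually $\beta(y_k)=0$. The optimal Q-function for $\rho_0$ is continuous. Thus (2) and dominated convergence give
$$\liminf\,[\widehat Q(x,u)-Q^*(x,u)]\ge1.8\gamma^2-1.2\gamma>0.48,$$
which proves 6.2. ■

### Discussion

The experiments in [1] suggested that a continuous reward matters for predictable performance. Proposition 6 shows that the value error on this benchmark can persist at arbitrarily fine resolutions, and that it disappears if the actions are refined slowly enough. The finest action grid in those experiments, $M=15$ with $m\le40$, satisfies $M-1\ge m/3$.

The spurious reward $\beta$ depends on where the edge of $G$ falls within its cell, which varies periodically with $m$. This may account for the reported oscillations. Our lower bounds, however, are asymptotic and concern values, so they do not establish this for the measured policy returns.

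## VI. Conclusions and Future Work

We extended the consistency of fuzzy Q-iteration to problems whose dynamics and rewards both have jumps. Over this class, the number of actions must be subpolynomial in $1/\delta_x$, and this growth restriction is also sufficient. For a fixed number of actions and $b=1$, the worst-case value error of triangular partitions has exactly the order (8), with $t=\delta_x$ and $\Lambda=MKL_f$.

Several questions remain open. For the benchmark of [1], the threshold between the two cases of Proposition 6 is unknown. We have not shown that the bound on the loss of the greedy policy is sharp. It would also be useful to treat stochastic dynamics, and to find out whether partitions aligned with the switching set permit faster action refinement.
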